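\documentclass{article}

\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}

\def\rc{{\sc RankClass}\xspace}
\def\repair{{\sc Repair}\xspace}
\def\build{\textsc{Build}}
\def\run{\textsc{Run}}
\def\visit{\textsc{Visit}}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\avg}{avg}
\newcommand{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Constant-Competitive Scheduling of Light-trails on Arrays and Rings\\
with Constant Amortized Migration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the on-line scheduling of light-trails on a linear array of $n$
nodes, or on two opposite rings either of which may carry a transmission.
Transmissions of arbitrary bandwidth arrive and depart, and the scheduler
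does not split them. Pal and Ranade showed that if a scheduled
transmission can never be moved, the best competitive ratio for the
number of wavelengths is $\Theta(\log n)$. We show that a constant amount
of migration removes the logarithm. We give a deterministic polynomial
time algorithm which, at every instant, uses $O(1)$ times the optimal
number of wavelengths for the transmissions active at that instant. If
the total bandwidth that has arrived is $V$, the algorithm has moved
total bandwidth $O(V)$ and has set up $O(1+V)$ light-trails. The
constants are absolute, though large. The order of the migration is
optimal: an algorithm that moves bandwidth at most $V/60$ has ratio
$\Omega(\sqrt{\log n})$, even if it is randomized and all bandwidths are
$1$. We also show that migration must be measured in bandwidth. On
arrays, with arbitrarily small bandwidths, any fixed bound on the number
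of moves per arrival leaves a gap of $\Omega(\log n/\log\log n)$ to the
instantaneous optimum. For unit bandwidths our algorithm maintains an
$O(\omega)$-coloring of an interval graph of current clique number
$\omega$, under insertions and deletions, with $O(1)$ amortized
recolorings.
\end{abstract}

\section{Introduction}

In a light-trail network~\cite{CG}, each node has an optical shutter for
each wavelength. Closing some shutters cuts a wavelength into segments,
called light-trails. A light-trail behaves like a bus: any transmissions
whose routes lie inside it can share it, provided their bandwidths add up
to at most the capacity of a wavelength. A scheduler must therefore
balance two things. A long light-trail can serve many routes, but it
offers only one unit of capacity over its whole length.

Pal and Ranade~\cite{PR} gave the first worst-case analysis of this
problem on arrays and rings of $n$ nodes. For stationary traffic of
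congestion $c$ they obtained a schedule with $O(c+\log n)$ wavelengths.
For transmissions that arrive and depart on-line they proved that the
best competitive ratio is $\Theta(\log n)$. In their model neither a
scheduled transmission nor its light-trail may be disturbed. The hardware
does allow reconfiguration, at a price, and they proposed bringing it
into the model together with a penalty. This leads to the question
studied here. \emph{How much reconfiguration is needed to keep a changing
network within a constant factor of the optimum?}

We charge the bandwidth of a transmission every time it is taken off its
light-trail. Resizing or retuning a light-trail is charged as moving
everything on it. An algorithm has \emph{migration factor} $\beta$ if the
total charge is always at most $\beta$ times the total bandwidth $V$ that
has arrived. This is an amortized measure.

Our main result (Theorem~\ref{thm:main}) is a deterministic algorithm for
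which the competitive ratio and the migration factor are both absolute
constants. They do not depend on $n$, on the congestion or on the
bandwidths. The algorithm is compared with the optimum for the traffic
active \emph{now}, so it releases wavelengths when the load falls. It
never splits a transmission, although the optimum may. It sets up only
$O(1+V)$ light-trails in all. The result holds on an array, and on two
opposite rings when the scheduler chooses the ring. The constants we
prove are far too large for direct use on small rings.

Two special cases are worth noting. Without departures we get a constant
factor approximation for the stationary problem, which was also asked for
in~\cite{PR}. When all bandwidths are $1$ we get a fully dynamic coloring
of intervals with $O(\omega)$ colors and $O(1)$ amortized recolorings,
where neither constant depends on the clique number $\omega$.

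One might hope that moving an arbitrarily small fraction of the traffic
is enough, at the cost of a larger constant ratio. This is false. We show
that migration factor $1/60$ forces a ratio of $\Omega(\sqrt{\log n})$
(Theorem~\ref{thm:lb}). So there is a positive and finite threshold on
the migration factor, above which the best ratio is bounded and below
which it grows with $n$. One might also hope to bound the number of moved
transmissions instead of their bandwidth. For general bandwidths this is
impossible too (Theorem~\ref{thm:count}).

Section~\ref{sec:prev} reviews earlier work. Section~\ref{sec:problem}
defines the problem and develops the structure on which the algorithm
rests. Section~\ref{sec:alg} gives the algorithm and its analysis.
Sections~\ref{sec:lb} and~\ref{sec:count} prove the two lower bounds.

\section{Previous Work}
\label{sec:prev}

Light-trail scheduling has mostly been approached through integer
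programs and heuristics; see the survey in~\cite{PR}. Models which permit
reconfiguration and penalize the number of light-trails constructed have
been studied in this way, for example in~\cite{GP}. The closest work to
ours is~\cite{PR}. Its algorithms divide the transmissions into $\log n$
classes by length, and serve each class on overlapping light-trails of a
matching length. Diwan, Pal and Ranade~\cite{DPR} treat the stationary
problem as coloring with monochromatic components of bounded weight. For
proper interval graphs they solve the splittable case exactly and the
non-splittable case within a factor $2$.

With unit bandwidths the problem is interval coloring. If intervals only
arrive, $3\omega-2$ colors suffice without recoloring~\cite{KT}. If they
also depart, a logarithmic factor appears~\cite{GSKR}. Recoloring has
been studied by several authors; let $m$ be the number of intervals.
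Bosek et al.~\cite{BDFPZ} maintain $2\omega$ colors under insertions with
$O(\log m)$ amortized recolorings. For intervals of equal length they
also handle deletions, with $\omega+1$ colors and $O(\omega^2)$
recolorings. With exactly $\omega$ colors, deletions force $\Omega(m)$
recolorings per update~\cite{BZ}. For general intervals with deletions,
the paper~\cite{GKN} maintains $3\omega-2$ colors and spends
$O(\Delta^2\log m)$ time on a deletion, where $\Delta$ is the maximum
degree. The method of Barba et al.~\cite{Barba} for general graphs gives
$O(d\omega)$ colors with $O(dm^{1/d})$ recolorings.

The migration factor was introduced for machine scheduling by Sanders,
Sivadasan and Skutella~\cite{SSS}. Its amortized form is standard for
dynamic packing problems; see, e.g.,~\cite{BDGJK}.

\subsection{Remarks}

We know of no published algorithm that has constant ratio and constant
migration for light-trails, even with unit bandwidths. Several of our
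tools are borrowed. From~\cite{PR} we keep the plan of classes served by
overlapping light-trails. Remembering deleted objects until they can pay
for a partial rebuild is a standard device in data
structures~\cite{Overmars}. Our placement rule resembles the rules used
for hierarchies of servers~\cite{BFN}. Lemma~\ref{lem:count} uses a
Vitali-type selection, and Lemma~\ref{lem:reset} uses region growing in
the spirit of~\cite{Awerbuch}. The main new ingredient is a notion of
\emph{rank}, which replaces length in the definition of the classes.

\section{The On-line Problem with Migration}
\label{sec:problem}

Until Section~\ref{ssec:rings} the network is a linear array of $n$
nodes. An \emph{interval} is a nonempty set of consecutive links. Its
\emph{interior}, which may be empty, is obtained by deleting its first
and last links. A transmission $t$ has an interval as its extent, also
written $t$, and a bandwidth $w(t)\in(0,1]$. For a set $S$ of
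transmissions, $w(S)$ is the total bandwidth, and $c_x(S)$ is the total
bandwidth of the members that contain link $x$.

A light-trail is an interval on a wavelength. Light-trails on one
wavelength must be disjoint. A schedule assigns each transmission to a
light-trail containing it, with total bandwidth at most $1$ on each
light-trail. We write $\opt(A)$ for the least number of wavelengths
needed for a set $A$ when the bandwidth of a transmission may be split
among several light-trails containing it. This is at most the optimum
without splitting, and $c_x(A)\le\opt(A)$ for every link $x$.

The input is a sequence of arrivals and departures, starting from an
empty network. After each event the algorithm must have a schedule,
without splitting, for the set $A$ of active transmissions. It may set up
light-trails and dismantle empty ones, but it may not alter a
light-trail. Taking an active transmission $t$ off its light-trail is a
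\emph{move} and costs $w(t)$. The migration factor is at most $\beta$ if,
on every input, the total cost is at most $\beta V$, where $V$ is the
total bandwidth of the arrivals. For a randomized algorithm we use the
expected cost.

\subsection{Algorithm Overview}

The algorithm keeps a set $R$ of \emph{recorded} transmissions. It
consists of $A$ and some departed transmissions, which we call
\emph{ghosts}. Ghosts occupy no light-trail. They only keep the structure
from changing back and forth. There are three parts.
\begin{enumerate}
\item \emph{Rank the transmissions.} The rank of $t$ measures how hard it
is to schedule the recorded traffic inside $t$.
\item \emph{Divide the array into blocks.} We do this once for each of
$L$ levels. Each level gets $O(1)$ wavelengths, and a transmission may
use any level above its rank. We show that there are $O(1+w(R))$ blocks,
that they have enough capacity, and that $L=O(1+\opt(A))$ unless there
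are many ghosts near one link.
\item \emph{Place the transmissions.} Each goes to the lowest level that
will accept it. When none will, we find a set of blocks which is cheap to
empty.
\end{enumerate}
The rest of this section treats the first two parts for a fixed $R$.

\subsection{Rank the Transmissions}

We make three definitions by simultaneous induction on $j\ge1$. To start,
every transmission has rank at least $0$.
\begin{itemize}
\item A set $S\subseteq R$ is a \emph{$j$-witness with base $b$}, for an
integer $0\le b<j$, if all its members have rank at least $b$,
$w(S)\ge j-b$, and, in case $j-b\ge2$, all its members share a link.
\item An interval is \emph{$j$-heavy} if it contains all the members of
some $j$-witness.
\item A transmission has \emph{rank at least $j$} if its interior is
$j$-heavy.
\end{itemize}
Thus one unit of bandwidth, however scattered, gains one level, and $d$
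units through a common link gain $d$ levels.

\begin{lemma}
\label{lem:basic}
\emph{(i)} For $j\ge2$, a $j$-heavy interval is $(j-1)$-heavy.
\emph{(ii)} Whether an interval is $j$-heavy depends only on the recorded
transmissions inside it, and the property is preserved when the interval
or $R$ is enlarged.
\emph{(iii)} No transmission inside an inclusion-minimal $j$-heavy
interval has rank at least $j$.
\end{lemma}

\begin{proof}
A $j$-witness with base $b\le j-2$ is also a $(j-1)$-witness. If $b=j-1$,
the interior of any member is $(j-1)$-heavy. This gives (i). Part (ii) is
immediate by induction on $j$. For (iii), the interior of such a
transmission would be a smaller $j$-heavy interval.
\end{proof}

A witness has $j\le b+w(R)$. Hence, by induction on length, an interval
is $j$-heavy for only finitely many $j$. Let $\rank(t)$ be the largest
$j$ such that $t$ has rank at least $j$. Let $L$ be the least $j\ge1$ for
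which the whole array is not $j$-heavy. All ranks are less than $L$.

\subsection{Divide the Array into Blocks}

For each \emph{level} $j=1,\dots,L$ we keep a partition of the links into
intervals, called \emph{blocks}, with two properties.
\begin{itemize}
\item[(B1)] Level $L$ has one block. Every block of a level $j<L$ is
$j$-heavy.
\item[(B2)] No block of level $j$ contains two disjoint $j$-heavy
intervals.
\end{itemize}
Blocks of different levels are regarded as distinct. The \emph{span} of a
block is its union with its right neighbor, or the block itself if it has
none. Let $B_j(t)$ be the block of level $j$ that contains the leftmost
link of $t$. The blocks available to $t$ and to a set $S$ are
\[
N(t)=\{B_j(t):\rank(t)<j\le L\},\qquad N(S)=\bigcup_{t\in S}N(t).
\]

\begin{lemma}
\label{lem:meet}
Let $1\le i\le j\le L$. A transmission of rank less than $j$ meets at
most two blocks of level $j$, and so does a minimal $i$-heavy interval. A
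block of level $i$ meets at most three blocks of level $j$.
\end{lemma}

\begin{proof}
We may assume $j<L$. An interval that meets three blocks of level $j$ has
one of them in its interior. The interior is then $j$-heavy, and hence
$i$-heavy. This proves the first two claims. An interval that meets four
blocks contains two of them, which (B2) forbids for a block of level $i$.
\end{proof}

In particular, the span of every block of $N(t)$ contains $t$. Next we
show that there are few blocks. This is not immediate, since one
transmission can belong to witnesses on many levels.

\begin{lemma}
\label{lem:count}
The number of blocks, over all levels, is at most $2w(R)+1$.
\end{lemma}

\begin{proof}
In each block $B$ of a level $j<L$, choose a minimal $j$-heavy interval
and a $j$-witness $S_B$ inside it. Write its base as $j-d_B$. Then
$w(S_B)\ge d_B$, and by Lemma~\ref{lem:basic}(iii) the ranks in $S_B$ lie
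in $[j-d_B,\,j-1]$.

Go through these blocks in non-increasing order of $d_B$. If $S_B$ has no
member in common with the witness of any previously selected block,
select $B$ and charge it to itself. Otherwise charge $B$ to a selected
block whose witness has a member in common with $S_B$.

Fix a selected block $B'$ of level $j'$ and put $d=d_{B'}$. Let $B$, of
level $j$, be charged to $B'$, and let $t\in S_B\cap S_{B'}$. Both $j$
and $j'$ lie in $[\rank(t)+1,\,\rank(t)+d]$, so $|j-j'|\le d-1$. If $d=1$
then $j=j'$, and $B=B'$ because both contain $t$. If $d\ge2$, fix a link
common to the members of $S_{B'}$. The block $B$ contains this link, so
there is at most one such $B$ on each level. In both cases at most
$2d-1\le2w(S_{B'})$ blocks are charged to $B'$. The selected witnesses
are disjoint subsets of $R$, and level $L$ adds one block.
\end{proof}

The next lemma is a Hall condition: constant capacity per block is
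enough.

\begin{lemma}
\label{lem:hall}
For every $S\subseteq R$ we have $w(S)\le21\,|N(S)|$.
\end{lemma}

\begin{proof}
Let $Q_0$ be the set of all links. For $j=1,\dots,L$, let $Q_j$ be an
inclusion-minimal subset of $Q_{j-1}$ that meets every $j$-heavy
interval. It exists by Lemma~\ref{lem:basic}(i), and $Q_L=\emptyset$. A
\emph{gap} of $Q_j$ is a maximal interval that avoids $Q_j$. No such gap
is $j$-heavy.

By minimality, each $q\in Q_j$ lies in a $j$-heavy interval that contains
no other link of $Q_j$. Suppose a block of level $j$ contained five links
of $Q_j$. The intervals belonging to the second and the fourth would be
disjoint and inside the block, contrary to (B2). So a block of level $j$
contains at most four links of $Q_j$ and meets at most five of its gaps.

For $t\in S$, let $h(t)<L$ be the largest $j$ such that $t$ meets $Q_j$.
We charge the bandwidth of $S$ to the blocks of $N(S)$ in two cases.

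Case 1: $h(t)\le\rank(t)$. Put $r=\rank(t)$ and charge $w(t)$ to
$B_{r+1}(t)$. Here $t$ lies in a gap of $Q_{r+1}$. The transmissions of
rank $r$ in one such gap have total bandwidth less than $1$, since
otherwise they would be an $(r+1)$-witness. So each block is charged at
most $5$.

Case 2: $h(t)>\rank(t)$. Choose a link $q(t)\in t\cap Q_{h(t)}$, and
group these transmissions by $q(t)$. Consider the group $S_q$ of a link
$q$. Its members have the same value $h$ of $h(t)$, namely the largest
index with $q\in Q_h$. They contain $q$ and lie in one gap of $Q_{h+1}$.
Let $t$ be a member of least rank, say $r<h$. Since $S_q$ is not an
$(h+1)$-witness with base $r$,
\[
w(S_q)<h+1-r\le2(h-r).
\]
Charge $2$ to each of $B_{r+1}(t),\dots,B_h(t)$. If a block of level $j$
is charged for $S_q$, then $q\in Q_j$, and $q$ lies in the span of the
block. There are at most eight such links. So each block is charged at
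most $16$.
\end{proof}

\subsection{Bound the Number of Levels}

For a link $x$, let $K(x)$ consist of the block containing $x$ on each
level, together with its left and right neighbors. Thus $|K(x)|\le3L$.
Let $G(x)$ be the set of ghosts $g$ with $N(g)\subseteq K(x)$.

\begin{lemma}
\label{lem:levels}
If $w(G(x))<L/8$ for every link $x$, then $L\le12\opt(A)+1$.
\end{lemma}

\begin{proof}
Assume $L\ge2$. We descend through the witnesses at random. Let
$j_1=L-1$, and let $X_1$ be the whole array. In step $i$ we have a
$j_i$-heavy interval $X_i$. By some fixed rule, take a minimal
$j_i$-heavy interval $W_i\subseteq X_i$ and a $j_i$-witness $S_i$ inside
$W_i$, with base $b_i$. Pick $t_i\in S_i$, each $t$ being picked with
probability $w(t)/w(S_i)\le w(t)$. If $b_i>0$, continue with
$j_{i+1}=b_i$ and with the interior of $t_i$ as $X_{i+1}$. If $b_i=0$,
stop, and let $x$ be the leftmost link of $t_i$.

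All the $t_i$ contain $x$. The ranks in $S_i$ lie in $[b_i,\,j_i-1]$, so
the sets $S_i$ are pairwise disjoint. With $d_i=j_i-b_i$ we have
$\sum_i d_i=L-1$. Call step $i$ \emph{short} if $d_i=1$ and \emph{long}
otherwise.

Let $F_1$ be the set of ghosts in the witnesses of short steps. Let $F_2$
be the set of ghosts that contain $x$ and are in the witnesses of long
steps. By Lemma~\ref{lem:meet}, $F_2\subseteq G(x)$. A ghost $g$ in the
witness of a short step $i$ has rank $j_i-1$. The interval $W_i$ contains
$g$ and $x$, and meets at most two blocks of any level $j\ge j_i$. So
$F_1\subseteq G(x)$ as well. Hence in every outcome
\begin{equation}
w(F_1)+w(F_2)<L/8. \label{eq:ghost}
\end{equation}

We first count the short steps. The expected number of short steps that
pick a ghost is at most $\E\,w(F_1)$. To count the steps that pick an
active transmission, fix an optimal schedule for $A$. Whenever $t_i$ is
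active, also pick one of its light-trails, with probability equal to the
fraction of $t_i$ that it carries. All light-trails picked contain $x$,
so at most $\opt(A)$ distinct ones are picked. Condition on the history
up to a step at which a light-trail $T$ is picked for the first time. A
transmission $t$ is in at most one later witness, so it is picked later
with probability at most $w(t)$. The expected number of later picks of
$T$ is therefore at most the load of $T$, which is at most $1$. Hence the
expected number of steps that pick an active transmission is at most
$2\opt(A)$, and
\begin{equation}
\E\sum_{i\text{ short}}d_i\le2\opt(A)+\E\,w(F_1). \label{eq:short}
\end{equation}

Now condition on the history just before the pick in a long step $i$. Let
$p$ be a link common to the members of $S_i$. Let $(t,x)$ and $(t',x')$
be independent copies of the pair consisting of $t_i$ and the final link.
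With probability at least $1/2$, either $x,x'\le p$ or $x,x'>p$. In that
event, whichever of $x,x'$ is nearer to $p$ lies in both $t$ and $t'$. By
symmetry $\Pr[x\in t']\ge1/4$. Thus
\[
\E\,c_x(S_i)=w(S_i)\Pr[x\in t']\ge d_i/4 .
\]
Since the $S_i$ are disjoint and $c_x(A)\le\opt(A)$, summing gives
\begin{equation}
\E\sum_{i\text{ long}}d_i\le4\opt(A)+4\,\E\,w(F_2). \label{eq:long}
\end{equation}
By \eqref{eq:ghost}--\eqref{eq:long}, $L-1<6\opt(A)+L/2$. The claim
follows because $L$ and $\opt(A)$ are integers.
\end{proof}

\section{Algorithm \rc}
\label{sec:alg}

\subsection{Maintain the Blocks}

After any change to $R$, the following procedure \repair restores (B1)
and (B2). Here $L$ denotes the new value.
\begin{enumerate}
\item[(a)] While some existing level $j$ has more than one block and has
a block that is not $j$-heavy, merge that block with a neighbor.
\item[(b)] Every existing level $j\ge L$ now has a single block. Drop or
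add single-block levels at the top, so that there are $L$ levels.
\item[(c)] While a block of some level $j$ contains two disjoint
$j$-heavy intervals, split it between them.
\end{enumerate}
A block \emph{survives} a call to \repair if a block with the same level,
links and span exists both before and after the call. The other old
blocks are \emph{destroyed}, and the other resulting blocks are
\emph{new}.

\subsection{Place the Transmissions}
\label{ssec:place}

Let $C=840$. Each level has three \emph{bands} of $2C+1$ wavelengths,
numbered so that levels $1,\dots,L$ use the first $3(2C+1)L$ wavelengths.
Each block holds a band of its level, different from the bands of its
neighbors. Surviving blocks keep their bands, and new blocks choose
greedily. This works because two surviving neighbors were already
neighbors before the call. A block has at most one light-trail on each
wavelength of its band, and the extent of this light-trail is the span of
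the block. The light-trail is set up when first needed, and dismantled
when the block is destroyed. Blocks of a level that are not neighbors
have disjoint spans, so light-trails do not conflict.

Each block has a \emph{counter} in $[0,C]$. It is \emph{closed} if the
counter equals $C$, and \emph{open} otherwise. At the start there is one
block, with counter $0$. Every new block starts empty and \emph{closed}.
To \emph{reset} a block is to empty it and set its counter to $0$.
Nothing else decreases a counter.

We may \emph{place} $t$ in an open block of $N(t)$. This raises the
counter by $w(t)$, capped at $C$. The total bandwidth placed in a block
between resets is therefore less than $C+1$. We pack it into the
light-trails of the block by Next-Fit, ignoring departures and restarting
at each reset. Any two consecutive light-trails used by Next-Fit receive
more than one unit together, so $2C+1$ light-trails suffice.

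To \emph{withdraw} a placed transmission is to take it off its
light-trail. It then \emph{waits} until it is placed again, later in the
same event. Each call to \repair withdraws the transmissions placed in
destroyed blocks.

The \emph{trace} of a placed transmission $t$ consists of the block in
which it is placed, together with the blocks of $N(t)$ on lower levels.
Every block of the trace contains the leftmost link of $t$. For a set $U$
of blocks, let $J(U)$ be the set of placed transmissions whose trace
meets $U$. We will maintain the following invariant.
\begin{itemize}
\item[(P)] If $t$ is placed on level $j$, all blocks of $N(t)$ below
level $j$ are closed.
\end{itemize}

\begin{lemma}
\label{lem:reset}
Suppose that \emph{(P)} holds and that, for some $t\in R$, all blocks of
$N(t)$ are closed. Then we can find in polynomial time a nonempty set $U$
of blocks, at least half of them closed, with $w(J(U))\le C|U|/4$.
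\end{lemma}

\begin{proof}
Call $U$ \emph{good} if $U=N(S)$ for a nonempty $S\subseteq R$ and at
least half of its blocks are closed. The set $N(t)$ is good. Suppose
$U=N(S)$ is good but $w(J(U))>C|U|/4=210|U|$. Put $U'=N(J(U))$. By
Lemma~\ref{lem:hall}, $|U'|>10|U|$.

Consider an open block of $U'$, say $B_j(t')\in N(t')$ with $t'\in J(U)$.
The trace of $t'$ contains a block $B\in U$, of some level $i$. By (P),
$t'$ is placed on a level at most $j$, so $i\le j$. Also $B=B_i(s)$ for
some $s\in S$ with $\rank(s)<i$, and hence $B_j(s)\in U$. The block $B$
contains the leftmost links of $t'$ and of $s$. So by
Lemma~\ref{lem:meet}, $B_j(t')$ is at most two positions away from
$B_j(s)$ on level $j$.

Thus $U'$ has at most $5|U|<|U'|/2$ open blocks, and is good. Replace $U$
by $U'$ and repeat. The size grows each time, so we reach a good set with
$w(J(U))\le C|U|/4$.
\end{proof}

We can now state \rc. It handles each event in three steps.
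\begin{enumerate}
\item \emph{Record.} If $t$ arrives, add it to $R$ as a waiting
transmission and call \repair. If $t$ departs, it is no longer placed,
but stays in $R$ as a ghost.
\item \emph{Purge.} While some link $x$ has $w(G(x))\ge L/8$, do the
following. Withdraw every placed transmission whose extent contains that
of a member of $G(x)$. Delete $G(x)$ from $R$. Call \repair.
\item \emph{Place.} While some $t$ is waiting, do the following. If
$N(t)$ has an open block, place $t$ in the lowest one. Otherwise find $U$
as in Lemma~\ref{lem:reset}, withdraw $J(U)$, and reset every block
of $U$.
\end{enumerate}
Note that $J(U)$ includes everything placed in $U$, so withdrawing it
does empty these blocks.

\subsection{Analysis}

\begin{lemma}
\label{lem:inv}
\rc maintains \emph{(P)}.
\end{lemma}

\begin{proof}
Let $t$ remain placed through a change of $R$ and the ensuing \repair.
Its rank does not decrease, by Lemma~\ref{lem:basic}(ii): an arrival only
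enlarges $R$, and in a purge $t$ contains no deleted ghost. So each block
now in $N(t)$ below the level of $t$ is either new, or a surviving block
that was in $N(t)$ before. In both cases it is closed.

In Step~3, a transmission satisfies (P) when it is placed. When the
blocks of $U$ are reset, every transmission for which this could violate
(P) is in $J(U)$ and has been withdrawn.
\end{proof}

\begin{lemma}
\label{lem:changes}
Over the whole input, at most $198V$ blocks are new and at most $198V$
are destroyed. The total bandwidth $M_1$ withdrawn in Steps~1 and~2 is at
most $672V+198(C+1)V$.
\end{lemma}

\begin{proof}
Let $\Lambda$ be the sum, over all purges, of the value of $L$ just
before the purge. A ghost is deleted only once, so $\Lambda\le8V$.

After an arrival, \repair merges no blocks and drops no level. Consider a
purge at $x$, with all notation referring to the state before it. Suppose
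a block $B$ of level $j$ ceases to be $j$-heavy. A minimal $j$-heavy
interval in $B$ must then contain some $g\in G(x)$. By
Lemma~\ref{lem:basic}(iii), $\rank(g)<j$, so $B=B_j(g)\in K(x)$. Each
merge reduces the number of blocks that are not heavy for their level.
Hence the purge causes at most $3L$ merges. It also causes at most $L$
drops.

So there are at most $4\Lambda\le32V$ merges and drops in all. Each
reduces the number of blocks by one, and each split or added level raises
it by one. The number of blocks starts at $1$ and, by
Lemma~\ref{lem:count}, ends at no more than $2V+1$. Hence there are at
most $34V$ splits and additions. Each of these at most $66V$ operations
creates at most three triples (level, links, span) and removes at most
three. This proves the first claim. A destroyed block holds bandwidth
less than $C+1$.

It remains to bound the set $X$ withdrawn at the start of a purge. Let
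$t\in X$ contain $g\in G(x)$, and let $\rank(t)<j\le L$. Then
$\rank(g)\le\rank(t)<j$, so $B_j(g)\in K(x)$. By Lemma~\ref{lem:meet},
$B_j(t)$ is $B_j(g)$ or its left neighbor. Thus $|N(X)|\le4L$, and
Lemma~\ref{lem:hall} gives $w(X)\le84L$. Over all purges this is at most
$84\Lambda\le672V$.
\end{proof}

\begin{theorem}
\label{thm:main}
On a linear array, \rc maintains a schedule without splitting such that:
\begin{enumerate}
\item[(i)] after every event, the active set $A$ is carried on the first
$7\cdot10^4\opt(A)$ wavelengths;
\item[(ii)] the migration factor is at most $6\cdot10^5$;
\item[(iii)] the total number of light-trails set up is $O(1+V)$.
\end{enumerate}
Each event takes time polynomial in $n$ and the size of the input so far.
\end{theorem}

\begin{proof}
Let $\Phi$ be the sum of all counters plus the total waiting bandwidth.
It starts at $0$ and is never negative. Placing a transmission does not
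increase it. Resetting a set $U$ in Step~3 lowers the counters by at
least $C|U|/2$, and adds $w(J(U))\le C|U|/4$ to the waiting bandwidth. So
$\Phi$ falls by at least $C|U|/4$. This is at least $C/4$, and also at
least the bandwidth withdrawn. In particular Step~3 terminates. Step~2
terminates because each purge deletes a ghost.

The only increases of $\Phi$ come from arrivals, new blocks, and
withdrawals in Steps~1 and~2. By Lemma~\ref{lem:changes}, the bandwidth
withdrawn in Step~3 is therefore at most $V+198CV+M_1$. The total cost of
the moves is at most
\[
V+198CV+2M_1\le500701\,V,
\]
which proves (ii).

After Step~2 the hypothesis of Lemma~\ref{lem:levels} holds, and Step~3
changes neither $R$ nor the partitions. If $A\ne\emptyset$, then
$L\le13\opt(A)$. So the schedule uses the first
$3(2C+1)L\le65559\opt(A)$ wavelengths, which proves (i). At most $198V+1$
blocks ever hold a band, and each sets up at most $2C+1$ light-trails.
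This proves (iii).

To test whether an interval is $j$-heavy, try each base $b$ and take all
recorded transmissions of rank at least $b$ inside it. Check their total
bandwidth if $b=j-1$, and their congestion otherwise. Doing this for
$j=1,\dots,L$ takes polynomial time, since $L\le2w(R)+1$. The numbers of
block operations, purges and resets are polynomial by the bounds above.
\end{proof}

\subsection{Rings and Special Cases}
\label{ssec:rings}

Now consider the network of~\cite{PR}: a clockwise and an anticlockwise
ring through nodes $0,\dots,n-1$, each with the same set of wavelengths.
A transmission from $i$ to $j$ may use either ring.

\begin{corollary}
Theorem~\ref{thm:main} holds on two opposite rings, with the constant in
\emph{(i)} doubled.
\end{corollary}

\begin{proof}
We use the routing of the baseline algorithm in~\cite{PR}: a transmission
from $i$ to $j$ goes clockwise if $i<j$, and anticlockwise otherwise. The
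links between $n-1$ and $0$ are never used, so we have two arrays. Run
\rc on each.

Suppose the active transmissions have a ring schedule with $k$
wavelengths, splitting allowed. Consider those with $i<j$. The parts sent
clockwise avoid the link from $n-1$ to $0$. Cutting the light-trails
there schedules these parts on the array with $k$ wavelengths. The parts
sent anticlockwise all use the link from $0$ to $n-1$, so their total
bandwidth is at most $k$. With splitting, they fit on $k$ full-length
light-trails of the array. Hence the optimum for the clockwise array is
at most $2k$. The other array is symmetric.
\end{proof}

The off-line adversary of~\cite{PR} needs at least the largest value of
$\opt(A)$ over time, so \rc is also $O(1)$-competitive in the sense of
that paper. Presenting a stationary instance as a sequence of arrivals
gives a constant factor approximation, with or without splitting. If all
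bandwidths are $1$, a schedule on the array is a proper coloring of the
intervals, $\opt(A)$ is the clique number, and $V$ is the number of
insertions. This gives the following.

\begin{corollary}
Under insertions and deletions of intervals of an array, a proper
coloring with $O(\omega)$ colors can be maintained deterministically with
$O(1)$ amortized recolorings per insertion. Here $\omega$ is the current
clique number, and the constants are absolute.
\end{corollary}

\section{Lower Bound for Small Migration -- $\Omega(\sqrt{\log n})$}
\label{sec:lb}

In this section and the next, we count a move only when a transmission
changes its wavelength. The bounds therefore hold even if light-trails
may grow and shrink at no cost.

\begin{theorem}
\label{thm:lb}
Let the array have at least $2^{k^2}$ links. Consider any on-line
algorithm, possibly randomized, with migration factor $\beta\le1/60$.
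There is a sequence of transmissions of bandwidth $1$ which can be served
off-line on $2k$ wavelengths with no moves, and on which the expected
peak number of wavelengths used by the algorithm is at least $k^2/6$.
Hence its competitive ratio is $\Omega(\sqrt{\log n})$.
\end{theorem}

We construct a random sequence that does not depend on the algorithm. As
in~\cite{GSKR,PR}, it consists of dyadic intervals, and departures leave
behind a few transmissions on many wavelengths. The difference is that
half of the transmissions stay, which makes cleaning up expensive.

Use the first $2^{k^2}$ links. For $r=0,\dots,k$, divide them into
$N_r=2^{k^2-rk}$ intervals of length $2^{rk}$, called \emph{$r$-cells}. A
\emph{probe} of an $r$-cell $v$, for $r\ge1$, starts with $u=v$ and
repeats the following $k$ times.
\begin{quote}
Two transmissions arrive, whose extents are the two halves of $u$. Then a
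fair coin declares one of them \emph{temporary} and the other a
\emph{resident of round $r$}. Replace $u$ by the extent of the temporary
one.
\end{quote}
At the end $u$ is a uniformly random $(r-1)$-cell of $v$, and the $k$
temporary transmissions depart.

The procedure $\build(r)$ probes all the $r$-cells, one after another.
The procedure $\run(r)$ first executes $\build(r)$. If $r<k$, it then
executes $\run(r+1)$ a total of $2^k$ times. Finally the residents
created by its $\build(r)$ depart. Our sequence is $\run(1)$.

There are $2^{k(r-1)}=N_1/N_r$ executions of $\build(r)$. So each round
has $2kN_1$ arrivals, and $V=2k^2N_1$. Off-line, put the $i$th temporary
transmission of every probe on wavelength $i$, and the residents of round
$r$ on wavelength $k+r$. This is valid because residents of one round
that are active together are disjoint.

We measure the algorithm by a potential. For a link $x$, let $X_r(x)$ be
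the set of current wavelengths of those residents whose round $i$ is at
most $r$ and which lie in the $i$-cell containing $x$. For an $r$-cell
$v$ and a wavelength $\lambda$, let $q_v(\lambda)$ be the fraction of
links $x\in v$ with $\lambda\in X_r(x)$. Put
\[
\psi(v)=\sum_\lambda\bigl(1-(1-q_v(\lambda))^2\bigr),
\]
and let $\Psi_r$ be the average of $\psi(v)$ over the $r$-cells. Then
$\Psi_0=0$, and $\Psi_k$ is at most the number of wavelengths in use.

Suppose a resident of round $i\le r$ is moved. Among $r$-cells, this
lowers $q_v(\lambda)$ for at most one pair $(v,\lambda)$, and by at most
$N_r/N_i$. The function $1-(1-q)^2$ is increasing and $2$-Lipschitz on
$[0,1]$. Therefore
\begin{equation}
\text{the move lowers $\psi(v)$ by at most $2$, and $\Psi_r$ by at most
$2/N_i$.} \label{eq:move}
\end{equation}

\begin{lemma}
\label{lem:probe}
Condition on the history before a probe of an $r$-cell $v$. Let
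$\bar\psi$ be the average of $\psi(u)$ over the $(r-1)$-cells
$u\subseteq v$ at that time. Let $m$ be the number of moves of
transmissions inside $v$ during the probe. Then after the probe
$\E\,\psi(v)\ge\bar\psi+k/3-3\,\E\,m$.
\end{lemma}

\begin{proof}
Let $q_u$ denote the values before the probe, and let $\bar q$ be their
average over $u$. The \emph{initial wavelength} of a transmission is the
one it has once its arrival has been handled. Let $Y$ and $Z$ be the sets
of initial wavelengths of the residents and of the temporary
transmissions of this probe, respectively.

Let $\psi^*$ be the value of $\psi(v)$ computed with the new residents on
their initial wavelengths, and the old residents on the wavelengths they
had before the probe. By \eqref{eq:move}, $\psi(v)\ge\psi^*-2m$. In the
computation of $\psi^*$, the value of $q_v(\lambda)$ is $1$ for
$\lambda\in Y$, and $\bar q(\lambda)$ otherwise. Hence
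\[
\psi^*-\bar\psi=\sum_\lambda\avg_u\bigl(q_u(\lambda)-\bar
q(\lambda)\bigr)^2+\sum_{\lambda\in Y}\bigl(1-\bar q(\lambda)\bigr)^2 .
\]
The first time $\lambda$ occurs as an initial wavelength in the probe,
the next coin puts it in $Y$ with probability at least $1/2$. So
$\Pr[\lambda\in Y]\ge\frac12\Pr[\lambda\in Z]$. The last cell $u^*$ of
the probe is uniform. Using $a^2+b^2/2\ge(a+b)^2/3$, we get
\begin{align*}
\E\,\psi^*-\bar\psi
&\ge\E\sum_{\lambda\in Z}\Bigl[\bigl(\bar
q(\lambda)-q_{u^*}(\lambda)\bigr)^2+\tfrac12\bigl(1-\bar
q(\lambda)\bigr)^2\Bigr]\\
&\ge\tfrac13\,\E\sum_{\lambda\in Z}\bigl(1-q_{u^*}(\lambda)\bigr)^2 .
\end{align*}
All $k$ temporary transmissions contain $u^*$ and are active together. So
those that are never moved have distinct wavelengths in $Z$. If such a
wavelength $\lambda$ has $q_{u^*}(\lambda)>0$, then some resident inside
$u^*$ was on $\lambda$ before the probe and must have been moved.
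Different wavelengths give different residents. Thus at least $k-m$
wavelengths of $Z$ have $q_{u^*}(\lambda)=0$. It follows that
$\E\,\psi^*\ge\bar\psi+(k-\E\,m)/3$, which proves the lemma.
\end{proof}

\begin{lemma}
\label{lem:total}
Let $M$ be the total number of moves. At the end of a uniformly chosen
execution of $\build(k)$, we have $\E\,\Psi_k\ge k^2/3-5\,\E\,M/N_1$.
\end{lemma}

\begin{proof}
Consider one execution of $\build(r)$, during which $M'$ moves are made.
Each transmission active during it lies in a single $r$-cell. A move
inside a cell before or after its probe lowers the corresponding
$\bar\psi$ or $\psi(v)$ by at most $2$. Averaging Lemma~\ref{lem:probe}
over the cells gives
\begin{equation}
\E[\Psi_r\text{ at the end}]\ge\E[\Psi_{r-1}\text{ at the
start}]+k/3-3\,\E\,M'/N_r . \label{eq:build}
\end{equation}
The chosen $\build(k)$ lies inside one execution of $\run(r)$ for each
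$r$. Call the $\build(r)$ of that execution \emph{chosen} too. A given
execution of $\build(r)$ is chosen with probability $N_r/N_1$,
independently of the sequence and of the algorithm.

Between the end of the chosen $\build(r)$ and the start of the chosen
$\build(r+1)$, the value of $\Psi_r$ changes only through moves of
residents created by chosen executions. Add \eqref{eq:build} over $r$,
and use \eqref{eq:move} for these intermediate periods, which are
disjoint. The gains add up to $k^2/3$. A move made during an execution of
$\build(r)$ loses $3/N_r$ if that execution is chosen. A move of a
resident of round $i$ loses at most a further $2/N_i$, and only if the
execution that created it is chosen. So the expected loss per move is at
most $3/N_1+2/N_1$.
\end{proof}

Since $\E\,M\le\beta V=2\beta k^2N_1$, Lemma~\ref{lem:total} gives
$\E\,\Psi_k\ge k^2/3-10\beta k^2\ge k^2/6$. Hence for some fixed outcome
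of the coins, the expected peak is at least $k^2/6$. Taking
$k=\lfloor\sqrt{\log_2(n-1)}\rfloor$ proves Theorem~\ref{thm:lb}.

The bound carries over to two opposite rings with the loss of a factor
$2$. Direct every transmission from its lower to its higher node, and
treat each pair (ring, wavelength) as one wavelength. Two transmissions
that overlap on the array conflict on either ring.

\section{On Counting Moves Instead of Bandwidth}
\label{sec:count}

If all bandwidths are equal, Theorem~\ref{thm:main} also gives $O(1)$
moves per arrival. In general no such guarantee is possible, because a
small amount of bandwidth can be made immovable by dividing it among very
many transmissions.

\begin{theorem}
\label{thm:count}
Fix any $\beta$, possibly depending on $n$. Suppose an on-line algorithm
for the array makes, on every input, an expected number of moves at most
$\beta$ times the number of arrivals. Then there is a sequence, with
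bandwidths depending on $\beta$, on which $\opt(A)\le2$ at all times and
the expected peak number of wavelengths used by the algorithm is
$\Omega(\log n/\log\log n)$.
\end{theorem}

\begin{proof}
Let $h$ be the largest integer with $(4h^2)^h\le n-1$, so that
$h=\Omega(\log n/\log\log n)$. Put $D=4h^2$, and take a positive integer
$T\ge4\beta hD$. A call $\visit(v,i)$, of \emph{depth} $i$, divides the
interval $v$ into $D$ equal parts. For each part, $T^{h-i}$ transmissions
arrive with that extent and with equal bandwidths adding up to $1/h$. If
$i<h$, the following is then done $T$ times: choose a part $u$ uniformly
at random and call $\visit(u,i+1)$. Finally the transmissions of the call
depart. The sequence is a call of depth $1$ on $D^h$ links. There are
$T^{i-1}$ calls of depth $i$, and $hDT^{h-1}$ arrivals in all.

At any time, calls are running on fewer than $h$ parts. The transmissions
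having these parts as extents fit on one full-length light-trail. The
other parts with active transmissions are pairwise disjoint, and fit on a
second wavelength. So $\opt(A)\le2$.

Choose a call of depth $h$ uniformly at random. Let
$v_1\supset\dots\supset v_h$ be the intervals of this call and of the
calls enclosing it. For $i<h$, let $\tau_i$ be the moment at which the
chosen call of depth $i+1$ begins. Let $t_i$ be a uniformly random one of
the $T^{h-i}$ transmissions of depth $i$ with extent $v_{i+1}$ that are
active then.

Condition on the schedule at time $\tau_i$, on $v_i$, and on
$t_1,\dots,t_{i-1}$. The part $v_{i+1}$ is a fresh random choice. So
$t_i$ is uniform among the transmissions of the chosen call of depth $i$,
whose total bandwidth is $4h$. Each of $t_1,\dots,t_{i-1}$ contains
$v_i$, so its wavelength carries at most one unit of that bandwidth.
Hence, with probability at least $3/4$, the wavelength of $t_i$ at time
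$\tau_i$ differs from those of $t_1,\dots,t_{i-1}$.

Say that $t_i$ is \emph{disturbed} if it is moved during the chosen call
of depth $i+1$. A given move of a transmission of depth $i$ causes this
with probability at most $T^{-i}T^{-(h-i)}=T^{-h}$. So the probability
that some $t_i$ is disturbed is at most $\beta hD/T\le1/4$. If none is
disturbed, each $t_i$ keeps its wavelength from $\tau_i$ to $\tau_{h-1}$.
The expected number of wavelengths in use at time $\tau_{h-1}$ is
therefore at least $(3/4-1/4)(h-1)$. The same lower bound holds for the
expected peak on some fixed sequence.
\end{proof}

\section{Conclusions and Future Work}

On arrays and rings, constant amortized migration of bandwidth keeps a
light-trail schedule within a constant factor of the current optimum. A
small enough constant does not, and neither does a bound on the number of
moves when bandwidths are arbitrary.

The threshold for the migration factor lies between $1/60$ and
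$6\cdot10^5$. We have not tried to optimize either number, and an
algorithm with practical constants remains to be found. For small
positive migration factors, the best ratio against the off-line adversary
lies between our $\Omega(\sqrt{\log n})$ and the $O(\log n)$
of~\cite{PR}. Finally, our bound on migration is amortized, and a single
event may cause many moves. We do not know whether these moves can be
spread evenly over the events.

\end{document}
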